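\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\A}{\mathbb{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TP}{\mathrm{TP}}

\title{A Short Proof of the Tight Bounds for\\ Restricted Grid Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Restricted Grid Scheduling, $s$ items of size $S$ and $\ell$ items of size
$2S-1$ are packed into bins of integer size at most $4S-3$, which arrive online.
A bin may be skipped only if no remaining item fits in it, and the cost is the
total size of the bins used. Boyar and Ellen determined the optimal
deterministic competitive ratio, in the limit of large $S$, as a function of
$\ell/s$ with three pieces. We give a short, self-contained proof of their
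theorem. One adversary and one algorithm, defined by two thresholds, handle all
values of $\ell/s$. Each bound has two cases, and neither needs any information
about the structure of optimal packings.
\end{abstract}

\noindent{\em Keywords:} Competitive analysis; variable-sized bin packing;
Restricted Grid Scheduling.

\section{Introduction}

The Grid Scheduling problem~\cite{BF10} is a bin packing problem in which the
items are known from the start and the bins are revealed one by one. An
algorithm pays the full size of each bin it uses, and it cannot refuse a bin
that could hold one of its remaining items. In the Restricted Grid Scheduling
problem, there are $s$ \emph{small} items of integer size $S\ge2$ and $\ell$
\emph{large} items of size $L=2S-1$, and bin sizes are integers no larger than
$M=4S-3$. Boyar and Ellen~\cite{BE} proved that the best competitive ratio of a
deterministic algorithm is at most
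\[
\rho=\begin{cases}
1+\frac{1}{2+s/\ell} & \text{if } \ell\le s/2,\\[2pt]
1+\frac14 & \text{if } s/2<\ell\le 5s/6,\\[2pt]
1+\frac{2}{3+6\ell/s} & \text{if } 5s/6<\ell
\end{cases}
\]
and that it tends to $\rho$ as $S\to\infty$. We give a simpler proof of both
statements. Specifically, for every $S\ge2$ and every fixed positive value of
$\ell/s$, we show that this ratio lies between $(1-1/S)\rho$ and $\rho$.

\medskip
\noindent{\bf The Grid Scheduling Problem}
The items model independent jobs with known memory requirements, and the bins
model the memories of machines that become idle at unpredictable times. The jobs
sent to a machine should fit in its memory together, and no machine should be
left idle if it could run a waiting job. See~\cite{BF10,BE} for applications.

\medskip
\noindent{\bf Related Work}
Zhang~\cite{Z97} studied bins arriving online under the assumption that each
item fits in each bin. Without this assumption, Boyar and Favrholdt~\cite{BF10}
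obtained an upper bound of $\frac{13}{7}$ and a lower bound of $\frac54$. The
item sizes $S$ and $2S-1$ come from their lower bound. Epstein, Favrholdt and
Levin~\cite{EFL11} considered a variant with conflicts between items.

The only earlier proof of the tight bounds that we know is that of Boyar and
Ellen~\cite{BE}. Their algorithm, 2-Phase-Packer, interleaves large items with
pairs of small items, in proportions that depend on the range of $\ell/s$. They
put the optimal packing into a normal form by an exchange argument, prove four
lemmas on what happens after one of the two packings runs out of one size, and
then examine each of these four situations in each of the three ranges.

Several of our ingredients are theirs: counting a large item as two small ones,
dividing the bin sizes into five classes, and cutting the sequence where one size
runs out. Our adversary is the one they use for $\ell>s/2$, adjusted to work for
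all $\ell/s$. The two cases of our upper bound are counterparts of two of their
four lemmas, with direct counting in place of their inductive and extremal
arguments. Finally, in each range, one of our two thresholds is essentially the
point where their first phase ends.

The simplification has three sources. First, interleaving is unnecessary: it
suffices to prefer large items, then small items, then large items again.
Second, by comparing the \emph{numbers} of unpacked items, we can carry the
analysis past the point where either packing runs out of large items. This
removes two of the four situations and, since the comparison is valid against
any packing, no normal form is needed. Third, the three ranges enter both bounds
only through one identity, Lemma~\ref{lem:F}.

\medskip
\noindent{\bf Overview}
Section~\ref{sec:prelim} contains the definitions and this identity, and
Section~\ref{sec:lower} contains the lower bound. Section~\ref{sec:prop} lists
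the ways to fill one bin. The algorithm and its analysis are in
Section~\ref{sec:upper}. Section~\ref{sec:relax} notes that the same proofs
cover the relaxed problem of~\cite{BE}.

\section{Preliminaries}\label{sec:prelim}

Bins smaller than $S$ are never used, so we assume that all bin sizes are
integers in $[S,M]$. A \emph{packing} of a sequence $\sigma$ of bins fills them
in order, without exceeding their sizes, subject to two rules.
\begin{itemize}
\item[(R1)] If some unpacked item fits in the arriving bin, the bin is
\emph{used}, that is, it receives at least one item.
\item[(R2)] Once a bin has been filled, its free space is too small for every
unpacked item.
\end{itemize}
As in~\cite{BE}, $\sigma$ is assumed to contain enough bins for all the items to
be packed, whatever choices are made. The \emph{cost} of a packing is the total
size of the bins it uses.

An online algorithm $\A$ knows $S$, $s$ and $\ell$, and fills each bin before
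seeing the next. All algorithms here are deterministic. We write $\A(\sigma)$
for the cost of $\A$, and $\OPT(\sigma)$ for the cost of a cheapest packing,
$\OPT$. For fixed $S$ and fixed $\ell/s>0$, the \emph{competitive ratio} of $\A$
is the infimum of all $c$ such that $\A(\sigma)-c\cdot\OPT(\sigma)$ is bounded
above, independently of $\sigma$ and of the number of items.

Give small items \emph{weight} 1 and large items weight 2, so that the total
weight is $W=s+2\ell$. Call a bin \emph{long} if its size is at least $L$. Every
item has size at least $L/2$ times its weight, and $M<2L$. Together with (R1),
this gives the following facts, which we use throughout.

\begin{observation}\label{obs:basic}
A bin holding weight $w$ has size at least $wL/2$, so $\OPT(\sigma)\ge WL/2$.
Each bin holds weight at most $3$ and at most one large item. A packing with a
small item left uses the next bin, and a packing with $b$ large items left uses
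the next $b$ long bins.
\end{observation}

Define
\[
g=\min\Bigl\{\ell,\ \frac W4,\ \frac{2s}3\Bigr\}
\qquad\text{and}\qquad
F(x,y)=\min\{4x,\ x+y,\ 2y\}.
\]
Since $\ell\le W/4$ exactly when $\ell\le s/2$, and $W/4\le 2s/3$ exactly when
$\ell\le5s/6$, we have
\[
\rho=1+g/W .
\]
The function $F$ is nondecreasing in each argument.

\begin{lemma}\label{lem:F}
$F\bigl(\frac{s-g}{2},\ \ell-\frac g2\bigr)=g$.
\end{lemma}

\begin{proof}
Subtracting $g$ from the three terms of the minimum gives $3(2s/3-g)$,
$2(W/4-g)$ and $2(\ell-g)$. By the definition of $g$, all three are nonnegative
and at least one is zero.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $S,s,\ell\ge2$. For every deterministic online algorithm $\A$, there is a
sequence $\sigma$ with
\[
\A(\sigma)\ge(S-1)(W+g)\qquad\text{and}\qquad\OPT(\sigma)\le SW .
\]
Hence, for every fixed $\ell/s>0$, the competitive ratio of $\A$ is at least
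$(1-1/S)\rho$.
\end{theorem}

\begin{proof}
The second statement follows from the first by letting $W$ grow with $\ell/s$
fixed.

The first batch of $\sigma$ consists of one bin of size $S$ if $s$ is odd, and
then $\lfloor s/2\rfloor$ bins of size $2S$. The algorithm must use them all, at
cost $sS$. Suppose that it puts a large item in $p$ of them, and let
\[
q=\lfloor s/2\rfloor-p,\qquad b=\ell-p .
\]
It then has $b$ large items and at least $2p$ small items left. The second batch
depends on $p$, and it is followed by $s+\ell$ bins of size $M$.

In each case, we describe an offline packing that uses an initial segment of
$\sigma$, and in which every used bin either is full or has size $2S$ and holds
a large item. Such a packing obeys (R1) and (R2) and pays at most $S$ per unit
of weight, so $\OPT(\sigma)\le SW$. To bound $\A(\sigma)$, we use $L\ge2(S-1)$
and $M\ge4(S-1)$.

\medskip
\noindent{\bf Case I}: $p\ge(g-1)/2$.

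Since $s,\ell\ge2$, we have $g>1$, so $p\ge1$. The second batch consists of
$\ell+p-1\ge\ell$ bins of size $L$. The offline packing puts the small items in
the first batch and the large items in the second. The algorithm has at least
$b+2p=\ell+p$ items left, and a bin of size $L$ holds only one. So it uses the
whole second batch and a bin of size $M$, and
\[
\A(\sigma)\ge sS+(\ell+p-1)L+M\ge(S-1)(W+2p+2)\ge(S-1)(W+g).
\]

\noindent{\bf Case II}: $p<(g-1)/2$.

Now $q>(s-g)/2$ and $b>\ell-g/2$. Let $d=\min\{q,b\}$ and $m=\min\{2d,b-d\}$. By
Lemma~\ref{lem:F},
\[
2d+m=\min\{4d,\ d+b\}=F(q,b)\ge g .
\]
The second batch consists of $2p+2d-m\ge2p$ bins of size $S$, then $m$ bins of
size $L+S$, and then $b-d-m$ bins of size $L$.

The offline packing puts large items in $p+d=\min\{\lfloor s/2\rfloor,\ell\}$
bins of size $2S$ and fills the rest of the first batch with small items. This
leaves $2p+2d$ small and $b-d$ large items, which fill the second batch exactly.
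After the first batch, the algorithm must use the next $2p$ bins of size $S$ and
the next $b$ long bins, of which $d$ have size $M$. Therefore
\begin{align*}
\A(\sigma)&\ge sS+2pS+m(L+S)+(b-d-m)L+dM\\
&\ge(S-1)(W+2d+m)\ \ge\ (S-1)(W+g).\qedhere
\end{align*}
\end{proof}

\section{Properties of Packings of a Single Bin}\label{sec:prop}

A bin can be filled with or without a large item, followed in either case by as
many small items as fit. The table shows the results, together with the largest
weight and the largest number of items that the bin can hold.
\begin{center}
\begin{tabular}{c|cc|cc|c}
bin size & with large & without large & max.\ weight & max.\ number & flexible\\
\hline
$[S,2S-2]$  & ---   & $S$     & 1 & 1 & no\\
$2S-1$      & $L$   & $S$     & 2 & 1 & no\\
$[2S,3S-2]$ & $L$   & $S,S$   & 2 & 2 & yes\\
$3S-1$      & $L,S$ & $S,S$   & 3 & 2 & no\\
$[3S,4S-3]$ & $L,S$ & $S,S,S$ & 3 & 3 & yes
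\end{tabular}
\end{center}
We call the bins in the third and fifth rows \emph{flexible}. (The fifth row is
empty if $S=2$.) The following can be read from the table.

\begin{observation}\label{obs:table}
\mbox{}
\begin{itemize}
\item[(a)] Each listed filling has maximum weight, unless the bin is long, is
not flexible, and receives no large item.
\item[(b)] Each listed filling has the maximum number of items, unless the bin
is flexible and receives a large item. In that case it has one item fewer.
\end{itemize}
\end{observation}

\section{Threshold-Packer}\label{sec:upper}

The algorithm Threshold-Packer, or $\TP$, treats each arriving bin as follows.
\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\begin{enumerate}
\item If the bin is long and a large item remains, pack a large item,
\emph{unless} all of the following hold:
\begin{itemize}
\item the bin is flexible,
\item at least $g/2$ large items have already been packed, and
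\item at least $g+3$ small items remain.
\end{itemize}
\item Add small items until none fits or none remains.
\end{enumerate}
\end{minipage}}
\end{center}
When the exception in Step 1 applies, we say that $\TP$ \emph{defers}. It then
packs two or three small items, so at least $g$ small items remain afterwards.
The algorithm obeys (R1) and (R2): a bin never has room for a second large item,
and deferring leaves free space less than $S$.

To see where the thresholds come from, run $\TP$ on the first batch of
Section~\ref{sec:lower}. It packs about $g/2$ large items and then about
$(s-g)/2$ pairs of small items, which puts it at the boundary between the
adversary's two cases.

Now fix any sequence $\sigma$. Let $\tau$ be the longest prefix of $\sigma$ such
that, when each bin of $\tau$ arrives, $\TP$ has at least three small items left
and $\OPT$ has at least one. Both packings use every bin of $\tau$, and $\TP$
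gives each of these bins a filling listed in the table. Since $\TP$ defers only
in flexible bins, Observation~\ref{obs:table}(a) yields the following.

\begin{observation}\label{obs:weight}
In every bin of $\tau$ that arrives while $\TP$ has a large item left, $\TP$
packs at least as much weight as $\OPT$.
\end{observation}

Suppose that, after $\tau$, $\TP$ has $a$ small and $b$ large items left, while
$\OPT$ has $a'$ small and $b'$ large items left. By the choice of $\tau$, either
$a\le2$ or $a'=0$. The next lemma limits how far behind $\TP$ can be, first in
large items and then in all items.

\begin{lemma}\label{lem:behind}
\mbox{}
\begin{itemize}
\item[(a)] If $b>b'$, then $b-b'\le(s-g)/2$ and $b\le\ell-g/2$.
\item[(b)] $(a+b)-(a'+b')\le(g+3)/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) At least $b-b'$ bins of $\tau$ receive a large item from $\OPT$ but not from
$\TP$. Since $b>0$, $\TP$ defers in each of them. Each deferral uses at least two
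small items and leaves at least $g$, so $2(b-b')\le s-g$. Before deferring,
$\TP$ has packed at least $g/2$ large items, so $b\le\ell-g/2$.

(b) Let the \emph{lag} be the number of items $\TP$ has left minus the number
$\OPT$ has left. It is initially 0. By Observation~\ref{obs:table}(b), during
$\tau$ it increases only when $\TP$ puts a large item in a flexible bin, and
then only by 1. So it suffices to bound the lag immediately after such a bin.

Since $\TP$ did not defer in this bin, there are two possibilities. If it had
packed fewer than $g/2$ large items before the bin, the lag has increased fewer
than $g/2+1$ times, and we are done. Otherwise, it has $x<g+3$ small items left.
If its remaining weight is $w$, it has $(w+x)/2$ items left. By
Observation~\ref{obs:weight}, $\OPT$ has weight at least $w$ left, and hence at
least $w/2$ items. Thus the lag is at most $x/2<(g+3)/2$.
\end{proof}

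\begin{theorem}\label{thm:upper}
For all $S\ge2$, all $s,\ell\ge1$ and all sequences $\sigma$,
\[
\TP(\sigma)\ \le\ \OPT(\sigma)+gL/2+2M\ \le\ \rho\cdot\OPT(\sigma)+2M .
\]
In particular, Threshold-Packer has competitive ratio at most $\rho$.
\end{theorem}

\begin{proof}
The second inequality follows from $\OPT(\sigma)\ge WL/2$ and $\rho=1+g/W$. For
the first, let $E=\TP(\sigma)-\OPT(\sigma)$. Bins used by both packings,
including all bins of $\tau$, contribute nothing to $E$.

\medskip
\noindent{\bf Case 1: $\TP$ has at most two small items after $\tau$.}

Then $\TP$ never defers again. It puts its large items in the next $b$ long bins
and uses at most two other bins. Since $\OPT$ uses the next $b'$ long bins,
$E\le2M$ if $b\le b'$.

So let $d=b-b'>0$. The next $b-d$ long bins are used by both packings. For its
other bins after $\tau$, $\TP$ pays at most $(d+2)M\le4d\cdot L/2+2M$. By
Observation~\ref{obs:weight}, $\OPT$ has weight at least $2b$ left after $\tau$,
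and the $b-d$ shared bins hold at most $3(b-d)$ of it. So, for its other bins
after $\tau$, $\OPT$ pays at least $\max\{0,3d-b\}\cdot L/2$. Subtracting, and
using $d\le b$, we get
\[
E\ \le\ \min\{4d,\ d+b\}\cdot L/2+2M\ =\ F(d,b)\cdot L/2+2M .
\]
By Lemma~\ref{lem:behind}(a) and Lemma~\ref{lem:F}, $F(d,b)\le g$.

\medskip
\noindent{\bf Case 2: $\OPT$ has no small items after $\tau$.}

We first show that, if $\TP$ puts a large item in a bin $\beta$ after $\tau$,
then $\OPT$ uses $\beta$. In every bin before $\beta$, $\TP$ packs at least as
much weight as $\OPT$. For bins of $\tau$, this is Observation~\ref{obs:weight}.
Any later bin that $\OPT$ uses is long and receives weight 2 from $\OPT$, while
$\TP$ either packs a large item in it or defers and packs at least two small
items. Hence $\OPT$ still has an item when the long bin $\beta$ arrives, and
must use $\beta$.

Now consider a bin after $\tau$ that receives $k$ items from $\TP$ and
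$k'\in\{0,1\}$ items from $\OPT$. With at most one exception, it contributes at
most $(k-k')L$ to $E$:
\begin{itemize}
\item If both packings use it, or neither does, it contributes $0\le(k-k')L$.
\item If only $\OPT$ uses it, it is long, so it contributes at most $-L$.
\item If only $\TP$ uses it, its $k$ items are small, by the previous paragraph.
Unless it receives the last small item of $\TP$, its size is at most
$kS+S-1\le kL$.
\end{itemize}
The exceptional bin has size at most $M<kL+L$. Summing over the bins and
applying Lemma~\ref{lem:behind}(b) with $a'=0$ gives
\[
E\ \le\ (a+b-b')L+L\ \le\ gL/2+5L/2\ \le\ gL/2+2M .\qedhere
\]
\end{proof}

\section{A Relaxed Version of Restricted Grid Scheduling}\label{sec:relax}

Boyar and Ellen also consider dropping rule (R2). By repacking arguments that
apply to arbitrary item sizes, they show that this does not change the
competitive ratio~\cite[Section~7]{BE}. For the restricted problem,
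Theorems~\ref{thm:lower} and~\ref{thm:upper} hold in the relaxed version with no
further argument. The lower bound uses only (R1) for the online algorithm, the
upper bound uses only (R1) for $\OPT$, and all the packings we construct obey
both rules.

\section{Conclusions and Open Problems}

Theorems~\ref{thm:lower} and~\ref{thm:upper} place the optimal deterministic
competitive ratio in $[(1-1/S)\rho,\ \rho]$, for every $S\ge2$ and every fixed
$\ell/s>0$. Letting $S\to\infty$ gives the theorem of Boyar and Ellen. The limit,
which also appears in their lower bound, is necessary: since
$\OPT(\sigma)\ge sS+\ell L>WL/2$, Theorem~\ref{thm:upper} bounds the ratio for
fixed $S$ by $1+gL/(2sS+2\ell L)<\rho$.

Our proof relies on no bin holding two large items. It does not answer the
questions raised in~\cite{BE} about larger bins, other item sizes, or randomized
algorithms.

\end{document}
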